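\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb}

\renewcommand{\phi}{\varphi}
\newcommand{\res}{\mathord{\upharpoonright}}
\newcommand{\Pol}{\mathrm{Pol}}
\newcommand{\Inv}{\mathrm{Inv}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\sw}{\mathrm{sw}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{On oblivious adversaries for QCSPs with exponentially generated powers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Consider a finite structure with a finite signature and all constants. Under the polynomially generated powers property (PGP), its QCSP reduces to its CSP by confining the universal player to polynomially many plays, chosen without inspecting the sentence. We construct a structure with the exponentially generated powers property (EGP) for which this method still works. A single set of $O(m^2+m\log N)$ plays decides all sentences with $m$ universal variables and at most $N$ atoms, and the QCSP is in NL. The relations $\tau_k$, which give co-NP-hardness in the Revised Chen Conjecture, are definable in this structure, but their shortest definitions have size $2^{2^{\Theta(k)}}$. Among such structures with EGP, neither the logarithm nor the double exponential can be improved.
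\end{abstract}

\section{Introduction}

This note measures how much of the mechanism behind the Revised Chen Conjecture is lost when the signature is finite. Chen's original conjecture appears in \cite{Meditations}, and the revised form was proved by Martin \cite{Martin} (see also \cite{CMMZ}).

\begin{theorem}[Revised Chen Conjecture \cite{Martin}]
\label{thm:martin}
For a finite idempotent algebra $\mathbb{A}$, with relations encoded in DNF, QCSP$(\Inv(\mathbb{A}))$ is in NP when $\mathbb{A}$ has PGP and is co-NP-hard when $\mathbb{A}$ has EGP.
\end{theorem}

The NP algorithm restricts the universal player to a small set of plays, called an adversary. This adversary is \emph{oblivious}, in that it is fixed before the constraints are read. The hardness proof uses invariant relations $\tau_k$ of arity $3k$. These have short DNFs, and they also rule out small oblivious adversaries under EGP (see Section~\ref{sec:prelim}). Thus, for the DNF encoding, PGP says exactly when the oblivious method works.

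One might expect the same for finite signatures. Write $\adv_{\mathcal{B}}(m,N)$ for the least number of plays in an adversary that decides every sentence over $\mathcal{B}$ with $m$ universal variables and at most $N$ atoms. We formulate the expectation as follows.

\begin{conjecture}[Oblivious converse]
\label{conj}
Let $\mathcal{B}$ be a finite structure with a finite signature and all constants. If $\adv_{\mathcal{B}}(m,N)$ is bounded by a polynomial in $m$ and $N$, then $\Pol(\mathcal{B})$ has PGP.
\end{conjecture}

Our main result refutes this, even if the polynomial is in $m$ and $\log N$. Write $\sw_{\mathcal{B}}(N)$ for the least $k$ such that the plays with at most $k$ switches decide all sentences with at most $N$ atoms. Logarithms are to base $2$ unless indicated.

\begin{theorem}
\label{thm:main}
There is a finite structure $\mathcal{B}$, with three relations and all constants, such that $\Pol(\mathcal{B})$ has EGP and the following hold.
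\begin{enumerate}
\item[(a)] $\adv_{\mathcal{B}}(m,N)=O(m^2+m\log N)$.
\item[(b)] $\sw_{\mathcal{B}}(N)=\log\log N\pm O(1)$.
\item[(c)] For every choice of its parameters $\alpha,\beta$, any positive Horn definition of $\tau_k$ in $\mathcal{B}$ has $\Omega(2^{2^{k-1}})$ atoms. For one choice, all $\tau_k$ have primitive positive definitions with $2^{2^{O(k)}}$ atoms.
\item[(d)] QCSP$(\mathcal{B})$ is in NL.
\end{enumerate}
\end{theorem}

No finite signature can conceal EGP for substantially longer.

\begin{theorem}
\label{thm:optimal}
Let $\mathcal{A}$ be a finite structure with a finite signature and all constants, such that $\Pol(\mathcal{A})$ has EGP. Then there is $b>1$ with
\[ \adv_{\mathcal{A}}(m,N)=\Omega(\min\{b^m,\log N\})\qquad\text{for } N\geq 2m. \]
Moreover $\sw_{\mathcal{A}}(N)=\Omega(\log\log N)$, and for some $\alpha,\beta$ all $\tau_k$ have primitive positive definitions with $2^{2^{O(k)}}$ atoms.
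\end{theorem}

In particular, $\sw$ is either bounded or $\Omega(\log\log N)$, and this gap is sharp. Our construction also shows that, under the Strong Exponential Time Hypothesis (SETH), the polynomial in the PGP half of Theorem~\ref{thm:martin} must have unbounded degree as the algebra varies (Proposition~\ref{prop:seth}).

The closest earlier work is that of Zhuk and Martin \cite{Monsters}. They found finite three-element languages with EGP whose QCSP is in P, and an exponential lower bound on primitive positive definitions of $\tau_k$ in such a language. Their algorithms compute the relevant plays from the instance. Zhuk \cite[Section~1.2]{ZhukPi2} asks how small a set of plays can be if it is to serve all instances. He observes that EGP excludes polynomial size, at least when the number of existential variables is unlimited. Theorems~\ref{thm:main} and~\ref{thm:optimal} show that this proviso is essential, and they quantify it. The length of primitive positive definitions in general is studied in \cite{BK,LW}, where counting gives exponential lower bounds. Willard \cite{Willard} showed that definitions can be exponentially larger than the tables of the relations when the language is part of the input.

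\section{Preliminaries}
\label{sec:prelim}

Structures are finite, have a constant for every element, and have a finite signature unless stated otherwise. Hence their polymorphism algebras are idempotent. Let $f(m)$ be the least size of a generating set of the $m$th power of an algebra. PGP means that $f$ is polynomially bounded, and EGP means that $f(m)=\Omega(b^m)$ for some $b>1$. The algebra is \emph{$k$-collapsible} if each power is generated by the tuples that are constant outside at most $k$ positions. A \emph{switch} of a tuple $w$ is an index $p$ with $w_p\neq w_{p+1}$.

A \emph{positive Horn} (pH) formula is a prefix of quantifiers followed by a conjunction of atoms, which may involve equality and constants. It is \emph{primitive positive} (pp) if all its quantifiers are existential. Its \emph{size} is its number of atoms. All our sentences are pH. QCSP$(\mathcal{B})$ and CSP$(\mathcal{B})$ ask for the truth in $\mathcal{B}$ of pH and pp sentences, respectively.

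Let $\phi$ have universal variables $x_1,\ldots,x_m$, in this order. The \emph{level} $\lev(y)$ of an existential variable $y$ is the number of universal variables preceding it. An \emph{adversary} \cite{ChenCollapse,ChenPGP} is a non-empty set $\Omega\subseteq B^m$, whose elements we call \emph{plays}. The CSP instance $\phi\res\Omega$ contains, for each $w\in\Omega$, a copy of every atom of $\phi$. In this copy, $x_p$ is replaced by the constant $w_p$ and each existential $y$ by a variable $y[w_1,\ldots,w_{\lev(y)}]$.

Solutions of $\phi\res\Omega$ are Skolem functions that succeed on $\Omega$. So $\phi$ is true iff $\phi\res B^m$ is satisfiable, and in that case every $\phi\res\Omega$ is satisfiable. We say $\Omega$ \emph{decides} $\phi$ if $\phi$ is true or $\phi\res\Omega$ is unsatisfiable. This makes precise the definitions of $\adv$ and $\sw$. Every finite algebra has PGP or EGP \cite{ZhukGap}, and under PGP the function $\sw$ is bounded \cite{CMMZ,ZhukGap}.

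For proper subsets $\alpha,\beta$ whose union is the domain, $\tau_k$ consists of those $3k$-tuples in which at least one of the $k$ consecutive triples lies in $\alpha^3\cup\beta^3$. If a finite idempotent algebra has EGP, then for some $\alpha,\beta$ it preserves every $\tau_k$. This is \cite[Lemma~11]{ZhukGap} together with the proof of \cite[Theorem~3]{Martin}.

The relation $\tau_k$ is not full, yet it contains every tuple with fewer than $k$ switches, since such a tuple has a constant triple. The universal closure of a pH-definition of $\tau_k$ is therefore false, and the plays with fewer than $k$ switches do not decide it. Hence
\begin{equation}
\label{eq:tau}
\text{if $\tau_k$ has a pH-definition of size $N$, then $\sw(N)\geq k$.}
\end{equation}

For comparison, suppose the $\tau_k$ are available as atoms. Given a partition of $\{1,\ldots,m\}$ into non-empty sets $I,J$, apply $\tau_{|I||J|}$ to all triples $(x_p,x_q,x_q)$ with $p\in I$ and $q\in J$. A play falsifies this atom only if it sends one of $I,J$ into $\alpha\setminus\beta$ and the other into $\beta\setminus\alpha$. So $2^{m-1}-1$ plays are needed already for sentences with one atom, whose DNF has $O(m^2)$ literals.

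\section{Results}

We first turn a regular language into a structure whose sentences behave like branching programs, in the spirit of Barrington \cite{Barrington}. We then choose a language in which a program can isolate a complicated assignment only by running a binary counter with one bit for every Boolean assignment it accepts.

Let $\Sigma$ be a finite set containing $0$ and $1$, and let $L$ be a regular language over the alphabet $(\{0,1\}\times\Sigma)\cup\{\#\}$. In a letter $(t,x)$ we call $t$ the \emph{tag} and $x$ the \emph{value}. A \emph{program} is a word in which values may also be variables. An \emph{assignment} $g$ maps the variables occurring in a program $P$ to $\Sigma$. The program \emph{accepts} $g$ if the resulting word $P(g)$ is in $L$, and \emph{rejects} $g$ otherwise. An assignment is \emph{Boolean} if its values are in $\{0,1\}$. The \emph{weight} of an assignment or tuple is its number of non-zero entries, and $\Lambda_{m,k}$ is the set of tuples in $\Sigma^m$ of weight at most $k$.

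Fix a deterministic automaton for $L$ with state set $Q$, all reachable from the initial state $\iota$. Write $q\cdot u$ for the state reached from $q$ on the word $u$, and put
\[ F_u=\{q\in Q: q\cdot u \text{ is accepting}\}. \]
Let $\F$ consist of $Q$ and all intersections of sets $F_u$. This is essentially Conway's lattice of factors \cite{Conway}. It is closed under preimages by letters, because the preimage of $F_u$ by $\gamma$ is $F_{\gamma u}$. The structure $\mathcal{B}_L$ has as its domain the disjoint union $B=\Sigma\cup\F$. It has all constants and the relations
\begin{align*}
E&=\{(S,T)\in\F^2: S\cdot\#\subseteq T\},\\
R_t&=\{(x,S,T)\in B\times\F^2: x\in\F \text{ or } S\cdot(t,x)\subseteq T\}\qquad (t=0,1).
\end{align*}
We call the last two arguments of an atom its \emph{source} and \emph{target}, and the first argument of $R_t$ its \emph{input}. We use $\F$ rather than all sets of states so that constants can test nothing beyond membership in $L$.

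A sentence is \emph{normal} if it has no equalities, each source and target is an existential variable or a constant from $\F$, and each input is a universal variable or a constant from $\Sigma$.

\begin{lemma}
\label{lem:normal}
Let $\phi$ have $m$ universal variables and let $\phi\res\Lambda_{m,1}$ be satisfiable. There is a normal $\phi'$, of no greater size and with the same universal variables, such that $\phi\res\Omega$ and $\phi'\res\Omega$ are equisatisfiable for every $\Omega$.
\end{lemma}
\begin{proof}
Order the variables as in the prefix, with constants before them all. Delete equalities whose sides are identical. No remaining equality joins two constants, by satisfiability. Nor is the later side of an equality a universal variable $x_p$. Indeed, the zero play and the play with a single $1$ at $p$ would turn the earlier side into the same term, while giving $x_p$ different values. So the later side is existential, and we replace it everywhere by the earlier side. This preserves satisfiability and unsatisfiability against every adversary. Repeat until no equality is left.

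The zero play now shows that no source or target is a universal variable or a constant from $\Sigma$. Delete the atoms whose input is an existential variable or a constant from $\F$. In what remains, existential variables occur only as sources and targets. A solution may therefore be assumed to take all its values in $\F$, and then it satisfies the deleted atoms too. \qed
\end{proof}

A \emph{chain} from $S$ to $T$ in a normal sentence is a sequence of atoms $e_1,\ldots,e_\ell$, possibly with repetitions, of the following kind. The source of $e_1$ is the constant $S$, the target of $e_\ell$ is the constant $T$, and for $i<\ell$ the target of $e_i$ and the source of $e_{i+1}$ are the same variable $y_i$. The chain spells a program, with $\#$ for an atom of $E$ and $(t,x)$ for an atom of $R_t$ with input $x$.

A \emph{traversal} of the chain in $\Omega$ is a sequence of plays $w^1,\ldots,w^\ell\in\Omega$ such that $w^i$ and $w^{i+1}$ agree on their first $\lev(y_i)$ entries, and the input of $e_i$, if any, has a value in $\Sigma$ under $w^i$. Evaluating the $i$th letter under $w^i$, the traversal spells a word $u$. It is \emph{bad} if $S\cdot u\not\subseteq T$.

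\begin{lemma}
\label{lem:chain}
For normal $\phi$, the instance $\phi\res\Omega$ is unsatisfiable iff some chain has a bad traversal in $\Omega$.
\end{lemma}
\begin{proof}
Atoms of $\phi\res\Omega$ with input in $\F$ hold whenever all variables take values in $\F$. View each other atom as an edge from its source to its target, labelled by its letter. Traversals correspond to walks from a constant to a constant whose interior vertices are variables. If there is a solution, then induction along such a walk gives $S\cdot u\subseteq T$.

Conversely, suppose there is no bad traversal. Assign to a variable $z$ the set of states $q$ such that $q\cdot u\in T$ whenever a walk through variables leads from $z$ to a constant $T$ and spells $u$. This set is an intersection of preimages of members of $\F$, so it lies in $\F$. Edges leaving variables are satisfied by construction. Edges leaving constants are satisfied because no traversal is bad. \qed
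\end{proof}

\begin{lemma}
\label{lem:define}
Let $P$ be a non-empty program with variables $x_1,\ldots,x_k$. There is a pp-formula of size $|P|$ that fails exactly on those tuples of $\Sigma^k$ which $P$ rejects.
\end{lemma}
\begin{proof}
Let $S_0$ be the least member of $\F$ containing $\iota$, and let $\varepsilon$ be the empty word. Take a single chain from $S_0$ to $F_\varepsilon$ that spells $P$, with distinct existential variables. Apply Lemma~\ref{lem:chain} to its universal closure and a single play. If the play has an entry in $\F$, there is no traversal. Otherwise the traversal spells a word $u$, and
\[ S_0\cdot u\subseteq F_\varepsilon \iff S_0\subseteq F_u\iff \iota\in F_u\iff u\in L. \]
This proves the claim. \qed
\end{proof}

We also need to pass from sentences back to programs. Suppose a chain from $S$ to $T$ has a bad traversal spelling $u$, and pick $q\in S$ with $q\cdot u\notin T$. Choose words $v,v'$ with $\iota\cdot v=q$, with $T\subseteq F_{v'}$ and with $q\cdot u\notin F_{v'}$. There are finitely many states and finitely many sets $F_{v'}$, so we may bound $|v|+|v'|$ by a constant depending only on the automaton. Call $(v,v')$ a \emph{frame} for the bad traversal. It has two properties:
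\begin{itemize}
\item $vuv'\notin L$;
\item any traversal of the same chain that spells a word $u'$ with $vu'v'\notin L$ is bad.
\end{itemize}

Because of alternation, a traversal may give different values to different occurrences of $x_p$. To account for this, cut the chain at every $y_i$ of level less than $p$, and call the pieces \emph{$p$-segments}. If the chain spells $U$, obtain $U^*$ by replacing each occurrence of each $x_p$ with a variable $x_{p,I}$, where $I$ is the $p$-segment containing the occurrence.

\begin{lemma}
\label{lem:split}
Let $\phi$ be normal and let $\phi\res\Lambda_{m,k}$ be satisfiable. Suppose a chain spelling $U$ has a bad traversal in $B^m$, with frame $(v,v')$. Then the program $vU^*v'$ rejects some assignment, but accepts all assignments of weight at most $k$.
\end{lemma}
\begin{proof}
Consecutive plays of a traversal within a $p$-segment agree in entry $p$. So the bad traversal spells $U^*(g)$ for some assignment $g$, and this $g$ is rejected.

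Now let $g$ be any assignment of weight at most $k$. Put $w^i_p=g(x_{p,I})$, where $I$ is the $p$-segment containing the $i$th atom, and put $w^i_p=0$ if that variable does not occur. For $p\leq\lev(y_i)$, the atoms at positions $i$ and $i+1$ lie in the same $p$-segment. Hence $w^1,\ldots,w^\ell$ is a traversal in $\Lambda_{m,k}$, and it spells $U^*(g)$. By Lemma~\ref{lem:chain} it is not bad, so $g$ is accepted. \qed
\end{proof}

We now fix the language for Theorem~\ref{thm:main}. Let $\Sigma=\{0,1,\mathsf{a},\mathsf{b}\}$ and call $\mathsf{a},\mathsf{b}$ the \emph{marks}. Split a word into \emph{blocks} $u_0\#u_1\#\cdots\#u_h$, where the $u_i$ contain no $\#$. Let $\lambda(u_i)$ be the first mark among the values of $u_i$, or ``none'' if there is no mark. A block without marks has an \emph{outcome} $<$, $=$ or $>$, obtained by comparing its word of values lexicographically with its word of tags. The word belongs to $L$ iff one of the following holds.
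\begin{enumerate}
\item[(i)] Every block contains a mark, and $\lambda(u_0)=\cdots=\lambda(u_h)$.
\item[(ii)] No block contains a mark, $h\geq2$, and the outcome of $u_h$ is not $=$. Furthermore, there are bits $c_1,\ldots,c_h$ with $c_1=0$ and $c_h=1$ such that, for $1\leq i<h$,
\[
\begin{array}{ll}
(c_i,c_{i+1})=(1,0)\quad & \text{if $u_i$ has outcome $<$},\\
(c_i,c_{i+1})=(0,1) & \text{if $u_i$ has outcome $=$},\\
c_i=c_{i+1} & \text{if $u_i$ has outcome $>$}.
\end{array}
\]
\end{enumerate}
This language is regular. Apart from a rejecting sink, an automaton need only remember whether it is in block $0$, the first marks of that block and of the current one, the current bit, and the outcome so far. Put $\mathcal{B}=\mathcal{B}_L$.

\begin{lemma}
\label{lem:clause}
For every $t\in\{0,1\}^k$, the relation $B^k\setminus\{t\}$ has a pp-definition in $\mathcal{B}$ of size at most $(k+1)(2^{2^k}+1)\leq 2^{2^{k+1}}$.
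\end{lemma}
\begin{proof}
Identify $\{0,1\}^k$, in lexicographic order, with $\{0,\ldots,2^k-1\}$, and let $h=2^{2^k}$. Take a program with blocks $U_0,\ldots,U_h$, each having the values $x_1,\ldots,x_k$ in this order. The tag word of $U_0$ and of $U_h$ is $t$. For $1\leq i<h$, the tag word of $U_i$ is the position of the least significant zero in the binary expansion of $i-1$, with positions numbered from $0$.

An assignment that uses a mark is accepted by (i). For a Boolean assignment $g$, let $c_i$ be the bit of $i-1$ in position $g$. Then $c_1=0$ and $c_h=1$, and the three rules in (ii) describe the addition of $1$ in binary. So $g$ is accepted iff the last outcome is not $=$, that is, iff $g\neq t$. Now apply Lemma~\ref{lem:define}. \qed
\end{proof}

The next lemma shows that the counter cannot be bypassed.

\begin{lemma}
\label{lem:counter}
Let $P=U_0\#\cdots\#U_h$ be a program that accepts all assignments of weight at most $2$ and rejects some assignment. Then every rejected assignment is Boolean, $h\geq2$, and every variable of $P$ occurs in every block. Moreover, $P$ accepts at most $\log h$ Boolean assignments.
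\end{lemma}
\begin{proof}
In every word of $L$, all blocks have the same $\lambda$. We claim that this is also true of $P(g)$ for every assignment $g$. If two blocks differed, we could keep the at most two variables supplying their first marks and set all others to $0$. The two values of $\lambda$ would not change, so an assignment of weight at most $2$ would be rejected.

It follows that $g$ is accepted whenever $P(g)$ contains a mark. Thus rejected assignments are Boolean and, since one exists, $P$ contains no constant mark. The zero assignment must then be accepted by (ii), so $h\geq2$. Apply the claim to the assignment giving $\mathsf{a}$ to one variable and $0$ to the rest. This shows that the variable occurs in every block. Giving $\mathsf{a}$ and $\mathsf{b}$ to two variables likewise shows that the order of first occurrences is the same in all blocks.

Use this order of the variables to sort the accepted Boolean assignments lexicographically as $g_1<\cdots<g_M$. In every block, the words of values under $g_1,\ldots,g_M$ are strictly increasing. Indeed, two such words first differ at the first occurrence of the first variable on which the assignments differ. Let $c_i^r$ be the bits witnessing (ii) for $g_r$, and put
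\[ C_i=\sum_{r=1}^{M}c_i^r\,2^{r-1}. \]
Then $C_1=0$ and $C_h=2^M-1$. Consider a block $U_i$ with $1\leq i<h$. If no $g_r$ gives it outcome $=$, then no bit rises and $C_{i+1}\leq C_i$. If $g_r$ gives it outcome $=$, then the earlier assignments give $<$ and the later ones give $>$. In that case
\[ C_{i+1}-C_i=2^{r-1}-(2^{r-1}-1)=1. \]
Hence $2^M-1\leq h-1$. \qed
\end{proof}

Call $W\subseteq\{0,1\}^m$ \emph{$j$-universal} if it realises every Boolean pattern on every set of at most $j$ coordinates.

\begin{proposition}
\label{prop:adversary}
There is a constant $c\geq2$ with the following property. Given $N\geq1$, let $j$ be the least integer with $2^j>\log(cN)$, and let $W\subseteq\{0,1\}^m$ be $j$-universal. Then $\Lambda_{m,2}\cup W$ decides every sentence over $\mathcal{B}$ with $m$ universal variables and size at most $N$.
\end{proposition}
\begin{proof}
Let $\phi$ be such a sentence and suppose it is false. We may assume that $\phi\res\Lambda_{m,2}$ is satisfiable and, by Lemma~\ref{lem:normal}, that $\phi$ is normal.

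We first show that a single Boolean play refutes $\phi$. Lemma~\ref{lem:chain} gives a chain with a bad traversal in $B^m$. By Lemma~\ref{lem:split}, the associated program $vU^*v'$ satisfies the hypothesis of Lemma~\ref{lem:counter}. So each of its variables occurs in both the first and the last block, and these blocks are distinct. If $I$ and $I'$ are different $p$-segments, all occurrences of one of $x_{p,I},x_{p,I'}$ precede all occurrences of the other. Hence they cannot both be variables of the program. A rejected assignment, which is Boolean, is therefore induced by a single play $w\in\{0,1\}^m$. By the second property of frames, the traversal $(w,\ldots,w)$ is bad.

Now take a shortest chain with a bad traversal in $\{w\}$. Follow the automaton along it from a state $q\in S$ that ends outside $T$. No pair consisting of a connecting variable and the current state can repeat, since we could cut out the part between the repetitions. There are at most $N$ targets in $\phi$, so the chain has at most $N|Q|+1$ atoms.

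Let $P$ be the program spelled by this shortest chain, with its variables left unsplit, and enclosed in a frame. Then $|P|\leq cN$ for a constant $c$. The program $P$ rejects the restriction of $w$ to its variables. Also, whenever it rejects the restriction of a play $w'\in\Sigma^m$, the traversal $(w',\ldots,w')$ is bad and $\phi\res\{w'\}$ is unsatisfiable. In particular $P$ accepts all assignments of weight at most $2$. By Lemma~\ref{lem:counter}, it accepts at most $\log(cN)<2^j$ Boolean assignments.

If $P$ has at most $j$ variables, then some play of $W$ agrees with $w$ on them. Otherwise $W$ induces at least $2^j$ distinct assignments. In both cases $P$ rejects the restriction of a play of $W$, so $\phi\res W$ is unsatisfiable. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:clause}, $B^m\setminus\{t\}$ is invariant under $\Pol(\mathcal{B})$ for every $t\in\{0,1\}^m$. Every generating set of the $m$th power must therefore contain all such $t$, which gives EGP. Let $c$ and $j$ be as in Proposition~\ref{prop:adversary}, and note that $2^{j-1}\leq\log(cN)$.

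(a) We use the standard random construction of universal sets (cf.\ \cite{KS}). A list of $2m\cdot 2^j$ random Boolean tuples misses a given pattern on at most $j$ coordinates with probability at most $e^{-2m}$. There are at most $3^m<e^{2m}$ patterns. So some $j$-universal set has $O(m\log(cN))$ members, while $|\Lambda_{m,2}|=O(m^2)$.

(b) Members of $\Lambda_{m,2}$ have at most four switches, and the Boolean tuples with at most $j$ switches form a $j$-universal set. Hence
\begin{equation}
\label{eq:sw}
\sw_{\mathcal{B}}(N)\leq\max\{4,j\}\leq\log\log N+O(1).
\end{equation}
For the lower bound let $N$ be large, let $k=\lfloor\log\log N\rfloor-1$, and let $t=0101\cdots$ have length $k$. The universal closure of the formula from Lemma~\ref{lem:clause} has size at most $N$. It is decided only by adversaries containing $t$, so $\sw_{\mathcal{B}}(N)\geq k-1$.

(c) Suppose $\tau_k$ has a pH-definition of size $N$, where $k\geq5$. By (\ref{eq:tau}) and (\ref{eq:sw}) we have $j\geq k$, whence $cN\geq2^{2^{k-1}}$. For the upper bound take $\alpha=B\setminus\{1\}$ and $\beta=B\setminus\{0\}$. A tuple is outside $\tau_k$ iff each of its triples contains both $0$ and $1$. So $\tau_k$ is a conjunction of $6^k$ instances of $B^{2k}\setminus\{0101\cdots01\}$, one for each way of choosing an ordered pair of positions from every triple. Lemma~\ref{lem:clause} gives the bound.

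(d) Let the input have length $n$, so that $m,N\leq n$. We need an explicit $j$-universal set. Write the indices $1,\ldots,m$ in binary. For each set $J$ of at most $j-1$ bit positions and each function $g:\{0,1\}^J\to\{0,1\}$, put into $W$ the tuple whose $p$th entry is $g$ applied to the bits of $p$ in $J$.

Any $j$ or fewer distinct indices are told apart by at most $j-1$ bit positions: keep adding a position that separates two indices not yet separated. Hence $W$ is $j$-universal. Each member is described by $O(j\log\log n)+2^{j-1}=O(\log n)$ bits. So the instance $\phi\res(\Lambda_{m,2}\cup W)$ can be produced in logarithmic space.

It remains to see that CSP$(\mathcal{B})$ is in NL. Here we use Lemmas~\ref{lem:normal} and~\ref{lem:chain} with no universal variables. Normalising an instance, or finding that it is false on the way, takes only local checks and connectivity in the graph of equalities. Finding a bad traversal is a reachability problem on pairs consisting of a term and a state. Since NL is closed under complement, the result follows. \qed
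\end{proof}

So the oblivious method extends beyond PGP. Within PGP, a different choice of language shows that its cost cannot in general be reduced.

\begin{proposition}
\label{prop:seth}
For every $k\geq2$ there is a finite structure $\mathcal{B}_k$, with three relations and all constants, such that $\Pol(\mathcal{B}_k)$ is $k$-collapsible, CSP$(\mathcal{B}_k)$ is solvable in near-linear time, and $O(m^k)$ plays decide all sentences with $m$ universal variables. Assuming SETH, there is no $\epsilon>0$ for which QCSP$(\mathcal{B}_k)$ is solvable in time $O(n^{k-\epsilon})$ on inputs of length $n$.
\end{proposition}
\begin{proof}
Let $\Sigma=\{0,1,\mathsf{a}_1,\mathsf{b}_1,\ldots,\mathsf{a}_k,\mathsf{b}_k\}$. The \emph{$r$th leader} of a block is its first letter with value $\mathsf{a}_r$ or $\mathsf{b}_r$. Let $\lambda_r$ be that value, or ``none''. Let $L_k$ consist of the words in which each $\lambda_r$ is the same in all blocks, and either some $\lambda_r$ is ``none'' or some block has tag $1$ on all $k$ leaders. This language is regular, and we put $\mathcal{B}_k=\mathcal{B}_{L_k}$. As in part (d) above, its CSP is solved by graph searches on graphs of linear size.

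Suppose a program accepts all assignments of weight at most $k$. As in Lemma~\ref{lem:counter}, each $\lambda_r$ is then the same in all blocks under every assignment $g$. If a variable supplies the $r$th leader of one block, it does so in all blocks. Otherwise, exchanging $\mathsf{a}_r$ and $\mathsf{b}_r$ at that variable would change $\lambda_r$ in some blocks but not in others. Thus at most $k$ variables supply leaders. Setting the others to $0$ changes no leader, so $g$ is accepted. Lemmas~\ref{lem:normal}, \ref{lem:chain} and~\ref{lem:split} now show that $\Lambda_{m,k}$ decides all sentences. By Lemma~\ref{lem:canonical} below, it generates the $m$th power, which gives $k$-collapsibility.

The $k$-Orthogonal Vectors problem gives $k$ lists of $s$ vectors in $\{0,1\}^d$. It asks for one vector from each list such that their coordinatewise product is zero. Under SETH it has no algorithm running in time $s^{k-\epsilon}d^{O(1)}$ for any $\epsilon>0$ \cite{VW,Williams}. Append $k$ coordinates, the $r$th of which is zero exactly on the $r$th list. Any $k$ vectors with zero product now come from different lists.

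Take a program with one variable per vector and one block per coordinate. Each block lists all variables in the same order, tagged by their entries in that coordinate. This program rejects some assignment iff some $k$ vectors have zero product. By Lemma~\ref{lem:define} we obtain, in time $s(d\log s)^{O(1)}$, a sentence that is false iff such vectors exist. The lower bound follows. \qed
\end{proof}

\section{Canonical sentences on finite signatures}

Theorem~\ref{thm:optimal} comes from counting the atoms in the canonical sentences of \cite{CMM,CMMZ}, whose infinite versions are used in \cite{Martin}. The construction is standard, and we include it to make its size explicit.

\begin{lemma}
\label{lem:canonical}
Let $\mathcal{A}$ have domain $A$, a finite signature and all constants. There is a constant $C\geq2$ such that, for every adversary $\Omega\subseteq A^m$, the relation generated by $\Omega$ under $\Pol(\mathcal{A})$ has a pp-definition of size at most $m+C^{|\Omega|}$. If this relation is not $A^m$, then $\Omega$ does not decide the universal closure of that definition.
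\end{lemma}
\begin{proof}
Take an existential variable $y_d$ for each map $d:\Omega\to A$. For each relation $R$ of $\mathcal{A}$, include the atom $R(y_{d_1},\ldots,y_{d_r})$ whenever $(d_1(w),\ldots,d_r(w))\in R$ for all $w\in\Omega$. There are $|R|^{|\Omega|}$ such atoms. Include $y_d=a$ when $d$ is constantly $a$. The solutions of these atoms are exactly the $|\Omega|$-ary polymorphisms.

Finally, for each $p\leq m$ include $x_p=y_d$, where $d$ is the map $w\mapsto w_p$. The formula defines the set of images of the tuples of $\Omega$ under polymorphisms, as required. We may take $C=1+|A|+\sum_R|R|$. The formula holds on every play of $\Omega$, and all its existential variables follow $x_1,\ldots,x_m$. This gives the last assertion. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:optimal}]
Let $N\geq2m$. If $|\Omega|<f(m)$ and $|\Omega|\leq\log_C(N/2)$, then Lemma~\ref{lem:canonical} gives a sentence of size at most $N$ that $\Omega$ does not decide. Therefore
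\[ \adv_{\mathcal{A}}(m,N)\geq\min\{f(m),\log_C(N/2)\}, \]
and the first claim follows from EGP.

Choose $\alpha,\beta$ so that all $\tau_k$ are invariant. Applying Lemma~\ref{lem:canonical} with $\Omega=\tau_k$ gives a pp-definition of $\tau_k$ of size at most $3k+C^{|A|^{3k}}$. By (\ref{eq:tau}), this also yields $\sw_{\mathcal{A}}(N)=\Omega(\log\log N)$. \qed
\end{proof}

\section{Discussion}

Let $\mathbb{A}=\Pol(\mathcal{B})$ for the structure of Theorem~\ref{thm:main}. Under the DNF encoding, QCSP$(\Inv(\mathbb{A}))$ is co-NP-hard, and sentences of polynomial length already call for exponentially many plays. Yet $\Inv(\mathbb{A})$ is generated by three relations and the constants. Over these, polynomially many plays suffice for all sentences of size $2^{m^{d}}$, for any fixed $d$. The same is true of every finite subset of $\Inv(\mathbb{A})$, since substituting pp-definitions adds no universal variables and multiplies the size by a constant.

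This strengthens the refutation of the Alternative Chen Conjecture in \cite{Martin}. There the finite reducts are in NL because each has a near-unanimity polymorphism, and hence PGP. Here a finite reduct already has EGP, and an oblivious adversary nevertheless places its QCSP in NL.

We have not tried to minimise the domain of $\mathcal{B}$. We do not know whether Conjecture~\ref{conj} holds on three elements, or whether single exponential definitions of $\tau_k$ always suffice there.

\end{document}
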